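\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
\textbf{\large On the best robustness margin of quadratic controllability
functions equal to the time of motion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We study a chain of $n$ integrators whose superdiagonal coefficients carry
unknown time-varying perturbations. The control is linear in the state scaled by
a quadratic controllability function, and this function equals the time of
motion of the unperturbed chain. We prove that the best perturbation range
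achievable by such controls is $\exp(-\frac{\pi}{2}\sqrt n+O(n^{1/4}))$. The
lower bound comes from an explicit control. For the upper bound we construct,
for each control of the class, a perturbation and a trajectory which never
reaches the origin. As an example we show that the control used by Korobov and
Revina tolerates only perturbations which are exponentially small in $n$.

\section{Introduction and Problem Statement}

The controllability function method, due to V.~I.~Korobov \cite{K79}, produces
bounded feedback controls which bring a system to the origin in finite time. In
its best known version the controllability function $\Theta(x)$ is exactly the
time of motion from $x$ \cite{KS}. Korobov and Revina \cite{KR17} showed that
the corresponding control still works when the coefficients of the system vary
in a certain range. Many other controls also have $\Theta$ as the time of
motion. We ask how large the range can be made by choosing among them.

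Consider the system
\begin{equation}\label{sys}
\dot x=(A_0+R(t,x))x+b_0u,\qquad x\in\mathbb R^n,\quad |u|\le1,\quad n\ge2,
\end{equation}
where $A_0=\sum_{j<n}e_je_{j+1}^*$, $b_0=e_n$,
$R=\sum_{j<n}r_j(t,x)e_je_{j+1}^*$, and $*$ denotes transposition. Thus
$\dot x_j=(1+r_j)x_{j+1}$ for $j<n$ and $\dot x_n=u$. This is the case of
superdiagonal perturbations treated in \cite[Section 3.1]{KR17}. As there, $R$
is \emph{admissible with bound $\Delta$} if the $r_j$ are continuous,
$|r_j|\le\Delta$, and $R(t,x)x$ is Lipschitz in $x$ on bounded sets, uniformly
in $t$. Put
\[
G=\operatorname{diag}(g_1,\dots,g_n),\qquad g_j=n+1-j .
\]

\begin{definition}
A real symmetric matrix $F$ and a vector $a\in\mathbb R^n$ form an
\emph{exact pair} if
\begin{equation}\label{exact}
F>0,\qquad F^1:=FG+GF>0,\qquad FA+A^*F=-F^1,\quad\text{where } A=A_0+b_0a^* .
\end{equation}
The controllability function $\Theta(x)>0$ and the control of the pair are
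given, for $x\ne0$, by
\begin{equation}\label{ctrl}
(F\Theta^{-G}x,\Theta^{-G}x)=1,\qquad u(x)=a^*\Theta(x)^{-G}x .
\end{equation}
\end{definition}

The last condition in \eqref{exact} says that $\dot\Theta=-1$ when $R\equiv0$.

\begin{definition}
The \emph{robustness margin} $\Delta(F,a)$ is the supremum of those $\Delta$
such that, for every admissible $R$ with bound $\Delta$, every trajectory of
\eqref{sys}, \eqref{ctrl} reaches the origin in finite time. The supremum of
$\Delta(F,a)$ over all exact pairs in dimension $n$ is denoted by $\Delta_n$.
\end{definition}

This definition does not require $\Theta$ to decrease along perturbed
trajectories. The choice $r_1\equiv-1$ shows that $\Delta(F,a)\le1$.

Choque Rivero, Korobov and Skoryk \cite{CKS} described the exact pairs for which
$F^{-1}$ is a rescaled Hankel matrix; see also \cite{KA}. Polyakov \cite{P21}
related controllability functions to homogeneous norms. For a given control,
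ranges of perturbations are found in \cite{KR14,Rev,KR16,KR17}; the approach is
to require $\dot\Theta<0$. Robust homogeneous controls are designed by linear
matrix inequalities in \cite{ZPEP}, and a recent sufficient condition on the
perturbation is \cite[Theorem 7]{LPE}. We have not found in the literature an
estimate of how the margin depends on $n$, or a limitation valid for all exact
pairs. If one asks only for asymptotic stabilization by a linear feedback, every
$\Delta<1$ can be tolerated \cite{Wei}.

Our main result is
\[
\Delta_n=\exp\Bigl(-\frac{\pi}{2}\sqrt n+O(n^{1/4})\Bigr).
\]
If $\Theta$ is also required to decrease, the same formula holds with the error
$O(\ln n)$. The control of \cite{KR17} has margin at most $e^{-cn}$ for large
$n$, so no refinement of its analysis can give a range of the optimal order.

Section 2 collects known facts. Section 3.1 contains auxiliary estimates, and
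Section 3.2 gives the new control. Sections 3.3--3.5 prove the upper bounds.
Section 3.6 treats the control of \cite{KR17}.

\section{Background: the Controllability Function as the Time of Motion}

The following facts can be found in \cite{CKS,KR17}. Since $F^1>0$, equation
\eqref{ctrl} has a unique positive root $\Theta(x)$. It is smooth for $x\neq0$
and continuous if we put $\Theta(0)=0$. We have $|u|^2\le(F^{-1}a,a)$.
Multiplying $F$ by a constant only rescales $x$, so the constraint $|u|\le1$ can
always be met without changing the margin.

We use the inner product $\ip xy=\bar y^{\,*}Fx$ on $\mathbb C^n$. \emph{All
norms of vectors and matrices, and orthogonality, refer to this inner product.}
By \eqref{exact}, the operator
\[
J=A+G
\]
is skew-adjoint, as observed in \cite[proof of Lemma 2.1]{CKS}. Also
$\ip{Gx}x=-\ip{Ax}x>0$ for real $x\ne0$. Put $z=\Theta^{-G}x$ and
$d\tau=dt/\Theta$, and let a prime denote $d/d\tau$. The closed-loop system
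becomes
\begin{equation}\label{z}
z'=(J-\chi G+R)z,\qquad \|z\|=1,\qquad
\chi=1+\dot\Theta=\frac{\ip{Rz}z}{\ip{Gz}z}.
\end{equation}

The polynomial
\[
p(s)=\det(s-A)=\sum_{k=0}^nc_ks^k,\qquad c_{j-1}=-a_j,\quad c_n=1,
\]
has its roots in the open left half-plane. Hence $c_k>0$ and, whenever the
indices lie in $[0,n]$,
\begin{equation}\label{hur}
c_kc_{k+1}\ge c_{k-1}c_{k+2},\qquad c_k^2\ge(1+1/n)\,c_{k-2}c_{k+2}.
\end{equation}
The first inequality holds because all minors of the Hurwitz matrix are
nonnegative \cite{As}. The second is Newton's inequality for the even and odd
parts of $p$, which have real roots in $s^2$ by the Hermite--Biehler theorem.

\section{The Solution of the Robustness Margin Problem}

We use the following notation:\\
$\bullet$ $C$ and $c$ are positive absolute constants, which may change from
line to line;\\
$\bullet$ $\Gamma=n(n+1)$;\\
$\bullet$ $E_j=\|e_j\|=F_{jj}^{1/2}$, and $N_j=(F^{-1})_{jj}^{1/2}$ is the norm
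of the functional $x\mapsto x_j$;\\
$\bullet$ $\nu_j=E_jN_{j+1}=\|e_je_{j+1}^*\|$ for $j<n$;\\
$\bullet$ $v(s)=(1,s,\dots,s^{n-1})^*=p(s)(s-A)^{-1}b_0$, and
$\sigma(\rho)=\|(\rho-A)^{-1}b_0\|$ for $\rho>0$;\\
$\bullet$ $\varphi_j(s)=\prod_{l<j}(s-g_l)$ for $1\le j\le n+1$;\\
$\bullet$ a \emph{mode of frequency} $\omega$ is a unit vector $\zeta$ with
$J\zeta=\ii\omega\zeta$.

Direct substitution gives
\begin{equation}\label{res}
q(s):=\det(s-J)=\sum_{k=0}^nc_k\varphi_{k+1}(s),\qquad
(s-J)^{-1}b_0=\frac{(\varphi_1(s),\dots,\varphi_n(s))^*}{q(s)} .
\end{equation}
A mode satisfies $\zeta_{j+1}=(\ii\omega-g_j)\zeta_j$, so the eigenvalues of $J$
are simple.

\subsection{Auxiliary estimates}

\begin{lemma}\label{block}
A real symmetric matrix $X$ equals $F^{-1}$ for an exact pair if and only if
$X>0$, $GX+XG>0$ and
\begin{equation}\label{rec}
X_{j+1,k}+X_{j,k+1}+(g_j+g_k)X_{jk}=0\qquad(j,k<n).
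\end{equation}
Every lower right square block of such an $X$ defines an exact pair of smaller
dimension. The numbers $\nu_j$ with the retained indices do not increase.
\end{lemma}

\begin{proof}
The equation $JX+XJ^*=0$ reads $(A_0+G)X+X(A_0+G)^*=-b_0y^*-yb_0^*$ with $y=Xa$.
It is solvable for $y$ exactly when \eqref{rec} holds. The three conditions pass
to a lower right block. The numbers $N_j$ stay the same, and $F$ is replaced by
a Schur complement, so the $E_j$ do not increase.
\end{proof}

The argument for part (a) of the next lemma follows an idea of Davies and Simon
\cite{DS}.

\begin{lemma}\label{norms}
{\rm(a)} If $\re\ip{Yx}x\ge0$ for all $x$, then $\|Y\|$ is at most twice the sum
of the moduli of the eigenvalues of $Y$. In particular, $\|G\|\le\Gamma$.

{\rm(b)} $E_jN_j\le\min\{9^n,(2n)^{2g_j}\}$, and $E_nN_n\le\Gamma/2$.

{\rm(c)} If $x$ has at most $k$ nonzero coordinates, then
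$E_j|x_j|\le(2\Gamma)^{k-1}\|x\|$.
\end{lemma}

\begin{proof}
(a) In an orthonormal basis in which $Y$ is triangular, positivity of the
Hermitian part gives $|Y_{kl}|^2\le4|Y_{kk}Y_{ll}|$. Sum over $k,l$.

(b) The operators $(G-h)(G+h)^{-1}$, $h>0$, are contractions. Multiplying them
over $h\in\{1,\dots,n\}$, $h\ne g:=g_j$, we get
\[
E_jN_j=\|e_je_j^*\|\le\prod_{h\ne g}\frac{g+h}{|g-h|}
=\frac{(n+g)!}{2\,g!\,g!\,(n-g)!}.
\]

(c) Apply to $x$ the product of the $G-g_l$ over those $l\ne j$ with $x_l\ne0$.
\end{proof}

\begin{lemma}\label{coef}
The function $\sigma(\rho)$ is nonincreasing and $\rho\sigma(\rho)$ is
nondecreasing. For $\omega>0$,
\begin{align}
&\textstyle\sum_k k!\,c_k\le e\,c_0,\label{c1}\\
&E_j\omega^{j-1}\le2\|v(\omega)\| &&(1\le j\le n),\label{c2}\\
&c_{j-1}\sigma(\omega)\le E_j+E_{j-1}/\omega &&(2\le j\le n),\label{c3}\\
&E_j\omega^{j-1}\le2(n+1)\,\sigma(\omega)\max_{j-2\le k\le j+1}c_k\omega^k
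&&(2\le j<n).\label{c4}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{res}, $q(n)=c_0$ and $q(n+1)=\sum k!\,c_k$. The roots of $q$ are
imaginary, so $q(n+1)\le(1+1/n)^nq(n)$. This gives \eqref{c1}.

For real $x$ we have
\begin{equation}\label{sq}
\|(s-A)x\|^2=|s|^2\|x\|^2+2\re s\,\ip{Gx}x+\|Ax\|^2 .
\end{equation}
Hence $\|(\rho-A)(\omega-A)^{-1}\|\le\max\{1,\rho/\omega\}$, which gives the two
monotonicity statements. Also $\|A(\omega-A)^{-1}\|\le1$ and
$\|(\omega-A)^{-1}\|\le1/\omega$. Applying $(\omega-A)^{-1}$ to
$a_jb_0=Ae_j-e_{j-1}$ gives \eqref{c3}.

Let $|s|=\omega$ and $Y=(s-A)(\omega-A)^{-1}$. By \eqref{sq}, the columns of $Y$
in a real orthonormal basis have length at most $1$. So the squares of the
singular values of $Y$ sum to at most $n$, and the adjugate satisfies
$\|\operatorname{adj}Y\|\le(n/(n-1))^{(n-1)/2}<2$. Since
$v(s)=(\operatorname{adj}Y)v(\omega)$, Cauchy's estimate gives \eqref{c2}.

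By \eqref{hur}, the numbers $\rho_k=(c_{k-1}/c_{k+1})^{1/2}$ are nondecreasing.
Thus for $\rho\in[\rho_{j-1},\rho_j]$ the largest term of $p(\rho)$ has index
$j-1$ or $j$, and \eqref{c2} yields
\[
E_j\le2(n+1)\sigma(\rho)\max\{c_{j-1},c_j\rho\}.
\]
Take for $\rho$ the point of this segment nearest to $\omega$. If $\rho=\omega$,
we have \eqref{c4}. If $\rho=\rho_j<\omega$, use $c_{j-1}=c_{j+1}\rho^2$ and
$\rho\sigma(\rho)\le\omega\sigma(\omega)$. If $\rho=\rho_{j-1}>\omega$, use
$c_j\rho=c_{j-2}/\rho$ and $\sigma(\rho)\le\sigma(\omega)$.
\end{proof}

\begin{lemma}\label{freq}
Let $\zeta$ be a mode of frequency $\omega\ge8\Gamma$. Every other frequency
$\tilde\omega$ satisfies $|\omega-\tilde\omega|\ge\omega/(2\Gamma)$. Moreover,
$|\ip{b_0}\zeta|\ge\omega\sigma(\omega)/(5\Gamma)$.
\end{lemma}

\begin{proof}
Put $h=Ga$. Since $GA_0-A_0G=A_0$ and $Gb_0=b_0$, we have
\begin{equation}\label{comm}
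b_0h^*=A-GA+AG=J-G-GJ+JG .
\end{equation}
For any two modes this gives
\[
(h^*\zeta)\ip{b_0}{\tilde\zeta}
=\ii\omega\ip\zeta{\tilde\zeta}-(1+\ii\omega-\ii\tilde\omega)\ip{G\zeta}{\tilde\zeta}.
\]
The product of the left sides for $(\zeta,\zeta)$ and $(\tilde\zeta,\tilde\zeta)$
equals the product for $(\zeta,\tilde\zeta)$ and $(\tilde\zeta,\zeta)$. If
$0<|\omega-\tilde\omega|\le\omega/2$, it follows that
\[
\tfrac{21}{64}\omega^2\le(\omega-\Gamma)(\tilde\omega-\Gamma)
\le\Gamma^2\bigl(1+(\omega-\tilde\omega)^2\bigr).
\]
This proves the first claim. Next,
$|h^*\zeta|\,|\ip{b_0}\zeta|\ge\omega-\Gamma$. Apply \eqref{comm} to $\zeta$ and
multiply by $(\omega-A)^{-1}$. We get
$|h^*\zeta|\sigma(\omega)\le1+\Gamma+\Gamma(\omega+\Gamma)/\omega\le4\Gamma$,
and the second claim follows.
\end{proof}

\subsection{A control with a root-exponential margin}

By \eqref{z}, we want a pair with small $\nu_j$ and with $\ip{Gz}z$ bounded
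below. We obtain it by prescribing the frequencies. Their spacing is borrowed
from rational approximation, where root-exponential rates go back to Newman
\cite{New}; for tapered spacings of the kind used here see \cite{TNW}.

\begin{theorem}\label{lower}
For every $n\ge2$ there is an exact pair with $|u|\le1$ and the following
property. Let $0<\gamma<1$, and let $R$ be admissible with bound
\[
\Delta=(1-\gamma)\,n^{-C}e^{-\pi\sqrt n/2}.
\]
Then $|\dot\Theta+1|\le1-\gamma$, and the trajectory from any $x_0$ reaches the
origin at a time between $\Theta(x_0)/(2-\gamma)$ and $\Theta(x_0)/\gamma$.
\end{theorem}

\begin{proof}
We construct $X=F^{-1}>0$ satisfying \eqref{rec} and
\begin{equation}\label{goal}
GX+XG\ge X/2,\qquad \nu_j\le n^Ce^{\pi\sqrt n/2}.
\end{equation}
Then $\ip{Gz}z\ge1/4$ and $|\dot\Theta+1|\le4\Delta\sum\nu_j$ in \eqref{z}, which
proves the theorem. By Lemma \ref{block} we may assume that $n=2m$ is even and
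large. Put
\[
t_k=\pi\sqrt{k/2}+K\ln k,\qquad \omega_k=n^4e^{t_m-t_k},\qquad
q(s)=\prod_{k=1}^m(s^2+\omega_k^2).
\]
The absolute constant $K\ge0$ is chosen so that, for all $k\ge1$,
\[
S_k:=\sum_{l>k}\frac2{e^{2(t_l-t_k)}-1}+\sum_{l\ne k}e^{-|t_l-t_k|/2}\le\frac k2 ,
\]
where $l$ runs over all positive integers. This is possible because
$S_k=O(\sqrt k\ln(k+1))$ for $K=0$, and each $S_k$ decreases to $0$ as
$K\to\infty$.

Let $\lambda,\mu$ run over the roots of $q$. On polynomials of degree less than
$n$ introduce the inner product
\[
(f,h)_q=\sum_\lambda\frac{f(\lambda)\overline{h(\lambda)}}{|\lambda|\,|q'(\lambda)|^2},
\qquad\text{and put}\qquad X_{jk}=(\varphi_j,\varphi_k)_q .
\]
The matrix $X$ is real and positive definite. It satisfies \eqref{rec}, because
the nodes are imaginary and $s\varphi_j=\varphi_{j+1}+g_j\varphi_j$. The
polynomials $\ell_\mu=|\mu|^{1/2}q(s)/(s-\mu)$ form an orthonormal basis. Norms
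of operators on polynomials refer to this inner product.

\emph{The first inequality in \eqref{goal}.} It means that the operator
$\mathcal G:\varphi_j\mapsto g_j\varphi_j$ has Hermitian part at least $1/4$.
Since $(s-n)(\varphi_j(s+1)-\varphi_j(s))=(j-1)\varphi_j(s)$, we have
\[
\mathcal G=n-(s-n)(e^{D}-1),\qquad D=d/ds .
\]
In the basis $\ell_\mu$,
\[
D_{\lambda\mu}=\frac{|\mu/\lambda|^{1/2}}{\lambda-\mu}\quad(\lambda\ne\mu),\qquad
D_{\lambda\lambda}=\sum_{\mu\ne\lambda}\frac1{\lambda-\mu}.
\]
As $|t_l-t_k|\ge n^{-1/2}$ for distinct $k,l\le m$, we have
$|\lambda D_{\lambda\mu}|\le\sqrt n$ off the diagonal and
$|\lambda D_{\lambda\lambda}|\le2n^{3/2}$. So $\|sD\|\le Cn^{3/2}$ and
$\|D\|\le Cn^{-5/2}$. Therefore $\mathcal G$ differs from $\mathcal G_0=n-sD$ by
at most $C/n$ in norm.

The matrix of $\mathcal G_0$ is real. Its off-diagonal entries are antisymmetric
for nodes on the same side of $0$. For nodes on opposite sides they equal
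$-|\lambda\mu|^{1/2}/(|\lambda|+|\mu|)$. The diagonal entry at
$\lambda=\pm\ii\omega_k$ is
\[
\frac32+\sum_{l\ne k}\frac{2\omega_l^2}{\omega_l^2-\omega_k^2}
\ge\frac32+2(k-1)-\sum_{l>k}\frac2{e^{2(t_l-t_k)}-1}.
\]
By Gershgorin's theorem, the Hermitian part of $\mathcal G_0$ is at least
$\min_k(2k-1-S_k)\ge1/2$. This proves the first inequality for large $n$.

\emph{The second inequality.} The number $N_{j+1}$ is the norm of
$\varphi_{j+1}$. The number $E_j$ is the norm of the functional $\Lambda_j$
which gives the coefficient of $\varphi_j$ in the basis
$\varphi_1,\dots,\varphi_n$. Choose $k$ so that the largest coordinate of
$\varphi_{j+1}$ in the basis $\ell_\mu$ is at $\mu=\ii\omega_k$. On the circle
$|s|=\omega_k$ we have $\omega_k^j/2\le|\varphi_{j+1}(s)|\le2\omega_k^j$ and
\[
|\ell_\mu(s)|\le|\mu|^{1/2}q(\omega_k)\frac{\omega_k+|\mu|}{\omega_k^2+|\mu|^2}
\le q(\omega_k)\,\omega_k^{-1/2}.
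\]
Also $\Lambda_j(f)=\frac1{2\pi\ii}\oint f/\varphi_{j+1}\,ds$ over this circle.
Hence
\[
N_{j+1}\le2\sqrt n\,\frac{\omega_k^{j-1/2}}{|q'(\ii\omega_k)|},\qquad
E_j\le2\sqrt n\,q(\omega_k)\,\omega_k^{1/2-j},
\]
and so
\[
\nu_j\le4n\frac{q(\omega_k)}{|q'(\ii\omega_k)|}
=4n\,\omega_k\prod_{l\ne k}\coth|t_l-t_k| .
\]
By monotonicity and the formula $\int_0^\infty\ln\coth y\,dy=\pi^2/8$,
\[
\sum_{l\ne k}\ln\coth|t_l-t_k|
\le\int_0^\infty\ln\coth\frac{\pi|\sqrt x-\sqrt k|}{\sqrt2}\,dx
\le\pi\sqrt{k/2}+C\le t_k+C .
\]
Thus $\nu_j\le Cn^5e^{t_m}\le n^Ce^{\pi\sqrt n/2}$.
\end{proof}

\subsection{Perturbations under which $\Theta$ decreases}

From now on $(F,a)$ is an arbitrary exact pair and $n$ exceeds a large absolute
constant. The latter costs nothing in Theorems \ref{cert} and \ref{upper},
because their constants can be enlarged.

\begin{lemma}\label{count}
We have $\max_j\nu_j\ge n^{-C}e^{\pi\sqrt n/2}$.
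\end{lemma}

\begin{proof}
We use an identity of Bode's type:
\begin{equation}\label{bode}
\int_0^\infty\Phi(\omega)\frac{d\omega}\omega=\frac{n\vartheta^2}2,\qquad
\Phi(\omega)=\ln\frac{p(\omega)}{|p(\omega e^{\ii\vartheta})|},\quad
|\vartheta|<\frac\pi2 .
\end{equation}
Indeed, $h(t,\vartheta)=\ln|p(e^{t+\ii\vartheta})|$ is harmonic and even in
$\vartheta$. So the integral is even in $\vartheta$, vanishes at $0$, and has
second derivative $\int h_{tt}\,dt=n$.

Let $M=\max\{1,\nu_1,\dots,\nu_{n-1}\}$, $\vartheta=\pi/2-1/n$ and
$s=\omega e^{\ii\vartheta}$. Since $\omega^{j-1}\le N_j\|v(s)\|$, Lemma
\ref{norms}(b) gives
\[
\|v(\omega)\|\le\sum_jE_j\omega^{j-1}\le(nM/\omega+\Gamma)\|v(s)\| .
\]
Further, $\|(s-A)^{-1}b_0\|\le(1+|s-\omega|/\re s)\sigma(\omega)\le5n\sigma(\omega)$.
Hence
\[
\Phi(\omega)\le\ln^+(M/\omega)+C\ln n .
\]

For $\omega\le1/4$ we have $|\Phi|\le C\omega$ by \eqref{c1}. The norm of a real
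operator of rank one is at most twice the largest modulus of its quadratic form
on the real unit sphere. Since $\|A_0\|\le nM$, this gives
$\|b_0a^*\|\le2(\Gamma+nM)$ and $\|A\|\le n^3M$. So $|\Phi|\le Cn^4M/\omega$ for
$\omega\ge n^4M$. The two end ranges therefore contribute at most $C$ to
\eqref{bode}, and
\[
\frac n2\Bigl(\frac\pi2-\frac1n\Bigr)^2\le\frac12(\ln M+C\ln n)^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{cert}
If for an exact pair $\dot\Theta<0$ holds at all $x\ne0$ for all admissible $R$
with bound $\Delta$, then $\Delta\le n^Ce^{-\pi\sqrt n/2}$.
\end{theorem}

\begin{proof}
By compactness $\dot\Theta$ is then bounded away from $0$, so $\Delta\le1$. Take
the operators of rank one $R=\pm\Delta e_je_{j+1}^*$ in \eqref{z}. We get
$\Delta\nu_j\le2\Gamma$, and Lemma \ref{count} applies.
\end{proof}

\subsection{Destabilizing perturbations}

The inequality $\dot\Theta>0$ at some points does not by itself prevent
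convergence. To bound $\Delta(F,a)$ we construct periodic solutions of \eqref{z}.

\begin{lemma}\label{per}
Let $z(\tau)\in\mathbb R^n$, $\chi(\tau)$ and $r_j(\tau)$ be continuous and have
a common period. Suppose that $\|z\|$ is a positive constant, that the mean of
$\chi$ is at least $1$, and that $z'=(J-\chi G+R)z$. Then
$\Delta(F,a)\le\max_{j,\tau}|r_j(\tau)|$.
\end{lemma}

\begin{proof}
Normalize $\|z\|=1$. Put $\theta=\theta_0\exp\int_0^\tau(\chi-1)$,
$t=\int_0^\tau\theta$ and $x=\theta^Gz$, where $\theta_0>0$. Then
$\Theta(x)=\theta$, and $x$ solves \eqref{sys}, \eqref{ctrl} with perturbations
which depend continuously on $t$ alone. Since $\inf_{\tau\ge0}\theta>0$, this
solution exists for all $t\ge0$ and stays away from the origin.
\end{proof}

We apply this lemma in three ways. The first is parametric resonance at the
highest frequency. For a mode $\zeta$ of frequency $\omega>0$ put
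\[
z^0(\tau)=\sqrt2\,\re(e^{\ii\omega\tau}\zeta).
\]
Since $\zeta\perp\bar\zeta$, this is a unit circle in a real plane. Let $P$ be
the orthogonal projection onto that plane.

\begin{lemma}\label{top}
We have $\Delta(F,a)\le n^C/\|J\|$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a mode of frequency $\omega=\|J\|$. As $\Delta(F,a)\le1$, we may
assume that $\omega$ exceeds a large fixed power of $n$. We have
$|q'(\ii\omega)|\le2\omega^{n-1}$, so taking the residue in \eqref{res} gives
$|\ip{b_0}\zeta\zeta_n|\ge1/2$. Next, $e_{n-1}=(J-1-a_n)b_0$, where
$a_n=\operatorname{tr}A=-\Gamma/2$. With $\alpha=|\ip{e_{n-1}}\zeta|$ we obtain
\[
\alpha|\zeta_n|\ge\omega/2,\qquad E_{n-1}N_n\le2\omega E_nN_n\le\Gamma\omega .
\]
Hence $\alpha\ge E_{n-1}/(2\Gamma)$ and $|\zeta_n|\ge N_n/(2\Gamma)$.

Choose the phase of $\zeta$ so that, for $0\le\omega\tau\le1/2$, each of the
sinusoids $\ip{e_{n-1}}{z^0}$ and $z^0_n$ has modulus at least half its
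amplitude. Put $\delta=1/(8\Gamma)$. For these $\tau$ and
$\|z-z^0(\tau)\|\le\delta$ we have
\begin{equation}\label{good}
|\ip{e_{n-1}}z|\ge\alpha/4,\qquad |z_n|\ge|\zeta_n|/4 .
\end{equation}
Take a continuous $\chi$ supported in this interval, with $0\le\chi\le16$ and
$\int\chi=4/\omega$. The equation
\[
z'=Jz+\chi\Bigl(\frac{\ip{Gz}z}{\ip{e_{n-1}}z}\,e_{n-1}-Gz\Bigr)
\]
preserves $\|z\|$. Solve it with $z(0)=(1-\|w\|^2)^{1/2}z^0(0)+w$, where $Pw=0$
and $\|w\|\le\delta/4$. Let $T=(\pi+\vartheta)/\omega$ with
$|\vartheta|\le\delta$. While \eqref{good} holds, the last term of the equation
has norm at most $n^C$. So \eqref{good} holds on all of $\supp\chi$, and
\[
z(T)=e^{JT}z(0)+f(w,\vartheta),\qquad \|f\|\le n^C/\omega .
\]
By Lemma \ref{freq}, all frequencies $\tilde\omega\ne\pm\omega$ satisfy
$|\tilde\omega|T\le\pi-1/\Gamma$. Thus $I+e^{JT}$ has an inverse of norm at most
$C\Gamma$ on $\ker P$. The continuous map
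\[
(w,\vartheta)\mapsto\Bigl(-(I+e^{JT})^{-1}(I-P)f,\
\arcsin\frac{\ip f{z^0(\pi/(2\omega))}}{(1-\|w\|^2)^{1/2}}\Bigr)
\]
takes its domain into itself, and has a fixed point by Brouwer's theorem. At
this point the unit vectors $z(T)$ and $-z(0)$ can differ only in their
components along $z^0(0)$. Both components are negative, so $z(T)=-z(0)$.

Extend $\chi$ with period $T$; its mean exceeds $1$. The equation is odd in $z$,
so $z$ has period $2T$. Lemma \ref{per} applies with the single perturbation
\[
r_{n-1}=\frac{\chi\ip{Gz}z}{\ip{e_{n-1}}z\,z_n},\qquad
|r_{n-1}|\le C\Gamma/\omega .\qedhere
\]
\end{proof}

The second construction shows that a robust control cannot have many roots of
comparable moderate size. Put
\[
\beta=n^{-3},\qquad A_\beta=A-\beta G,\qquad
p_\beta(s)=\det(s-A_\beta)=\sum_kc_k\prod_{l\le k}(s+\beta g_l).
\]
The roots of $p_\beta$ lie in the left half-plane, $p_\beta(0)\ge c_0$, and
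$p(\rho)\le p_\beta(\rho)\le2p(\rho)$ for $\rho\ge1$. The purpose of $\beta$ is
to make different coordinates of an oscillation vanish at different times.

\begin{lemma}\label{low}
If $\rho\ge1$ and $p_\beta$ has $m$ roots in $\rho\le|s|\le2\rho$, then
$\Delta(F,a)\le(n\rho)^Ce^{-cm}$.
\end{lemma}

\begin{proof}
Choose $\omega\in[\rho,2\rho]$ with $\ii\omega$ at distance at least
$\rho/(2n+2)$ from all roots. Every real irreducible factor $f$ of $p_\beta$
satisfies $|f(\ii\omega)|\le f(\omega)$. If its roots lie in the annulus, then
$|f(\ii\omega)|\le e^{-c}f(\omega)$. Hence
\[
|p_\beta(\ii\omega)|\le\varepsilon p(\omega),\qquad \varepsilon=2e^{-cm}.
\]
We may assume that $1/\varepsilon$ exceeds a large fixed power of $n\omega$.

Let $\xi_1=1$ and $\xi_{j+1}=(\ii\omega+\beta g_j)\xi_j$. Then
$\omega^{j-1}\le|\xi_j|\le2\omega^{j-1}$ and
$(\ii\omega-A_\beta)\xi=p_\beta(\ii\omega)b_0$. Put
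$\mathcal E=\max_jE_j|\xi_j|$, so that $p(\omega)\sigma(\omega)\le n\mathcal E$.
Lemma \ref{norms}(a) gives $\|(\ii\omega-A_\beta)^{-1}\|\le4\Gamma/\rho$, whence
$\|(\ii\omega-A_\beta)^{-1}(\omega-A)\|\le n^C$. Therefore
\[
\|\xi\|\le n^C\varepsilon\,p(\omega)\sigma(\omega)\le n^C\varepsilon\,\mathcal E .
\]

Apply Lemma \ref{norms}(c) to the part of $\xi$ formed by the $39$ coordinates
with the largest $E_j|\xi_j|$. As $\varepsilon$ is small, it follows that at
least $40$ indices satisfy $E_j|\xi_j|\ge n^{-C}\mathcal E$. Choose four of them,
$j_1,\dots,j_4\in[3,n-3]$, at mutual distances at least $6$. By \eqref{c4}, for
$k=1,2$ there is $l_k\in[j_{k+2}-1,j_{k+2}+2]$ with
$|a_{l_k}\xi_{l_k}|\ge n^{-C}p(\omega)$. Let $f_k$ be a real unit vector
proportional to $e_{j_k}-(a_{j_k}/a_{l_k})e_{l_k}$, with signs chosen so that
$\ip{f_1}{f_2}\ge0$. Then $a^*f_k=0$. Lemma \ref{norms}(c) and the bound
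$|a_j\xi_j|\le2p(\omega)$ give
\[
|(f_k)_l|\le n^C|\xi_l|/\mathcal E\quad\text{for all }l .
\]

Put $x(\tau)=\re(e^{\ii\omega\tau}\xi)$ and
$h(\tau)=\re(e^{\ii\omega\tau}p_\beta(\ii\omega))$, so that
$x'=A_\beta x+hb_0$. We have
\[
\arg\xi_j=(j-1)\pi/2-\sum_{l<j}\arctan(\beta g_l/\omega),
\]
and the sum is at most $1/n$. So these arguments differ modulo $\pi$ by at least
$5\delta$, where $\delta=\beta/(10\omega)$. The sets
$Z_l=\{\tau:|x_l(\tau)|\le\delta|\xi_l|\}$ are thus at mutual distances at least
$\delta/\omega$. Choose smooth $\psi_1,\psi_2\ge0$ of period $2\pi/\omega$, with
$\psi_1+\psi_2=1$ and $|\psi_k'|\le C\omega/\delta$, such that $\psi_k$ vanishes
on $Z_l$ for $l\in\{j_k,j_k+1,l_k,l_k+1\}$. Put
\[
y^0=h\sum_{k=1}^2\psi_k\frac{e_{l_k}}{a_{l_k}},\qquad f=\psi_1f_1+\psi_2f_2 .
\]
Then $|y^0_l|\le n^C\varepsilon|\xi_l|$ and $1/2\le\|f\|^2\le1$. Fix
$\varrho=n^C\varepsilon\mathcal E$ with $\|x+y^0\|\le\varrho/2$, and let
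$\kappa(\tau)$ be the positive root of $\|x+y^0+\kappa f\|=\varrho$. Put
$y=y^0+\kappa f$ and $z=x+y$. We have $\kappa\le3\varrho$ and
$\ip zf\ge\varrho/2$, so $|\kappa'|\le(n\omega)^C\varrho$. Hence
\[
|y_l|+|y_l'|\le(n\omega)^C\varepsilon|\xi_l| .
\]

Since $a^*y=h$, we have
\[
d:=z'-A_\beta z=y'+\beta Gy-A_0y .
\]
Here $d_n=0$, because $y_n=0$. For $l<n$ the function $d_l$ vanishes on
$Z_{l+1}$, and outside $Z_{l+1}$ we have $|z_{l+1}|\ge\delta|\xi_{l+1}|/2$. So
$r_l=d_l/z_{l+1}$, extended by zero, is continuous and
$|r_l|\le(n\omega)^C\varepsilon$. Apply Lemma \ref{per} with $\chi\equiv1+\beta$.
\end{proof}

The third construction is resonance at an intermediate frequency. A harmonic of
the perturbation could now excite a higher mode. We avoid this by using a train
of pulses with a suitable period.

\begin{lemma}\label{mid}
There is an absolute constant $C_0\ge1$ with the following property. Let
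$B\ge n$, $\|J\|\le e^n$ and $5\le j\le n-5$. Let $\zeta$ be a mode of frequency
$\omega\ge B^{C_0}$ such that
\begin{equation}\label{dom}
N_{j+1}\le B|\zeta_{j+1}|,\qquad E_l\omega^l\le B^5E_j\omega^j\quad(|l-j|\le4).
\end{equation}
Then $\Delta(F,a)\le B^{C_0}/\nu$, where $\nu=E_j|\zeta_{j+1}|$.
\end{lemma}

\begin{proof}
We may assume that $\nu\ge B^{C_0}$. Write $U\lesssim V$ if $U\le B^CV$ with $C$
independent of $C_0$. We choose $C_0$ last, so that $1/\omega$ and $1/\nu$ are
small compared with all such factors. Call a vector $x$ \emph{short} if $x_l=0$
for $|l-j|>4$ and $|x_l|\lesssim\omega^{l-j}/E_j$ for the other $l$. By
\eqref{dom} and the recurrence for $\zeta_l$, a short vector satisfies
\begin{equation}\label{short}
\|x\|\lesssim1,\qquad |x_l|\lesssim|\zeta_{l+1}|/\nu\quad(l<n).
\end{equation}

\emph{Step 1: there is a short real vector $f$ with $a^*f=0$ and
$|\ip f\zeta|\gtrsim1$.} For $j-3\le l\le j+4$ put
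\[
\alpha_l=\frac{c_{l-1}\omega^{l-j}\sigma(\omega)}{E_j},\qquad
L_l=\frac{\omega^{l-j+1}\sigma(\omega)}{E_j}\,\frac{\ip{e_l}\zeta}{\ip{b_0}\zeta}.
\]
By \eqref{c3} and \eqref{dom}, all $\alpha_l\lesssim1$. By \eqref{c4},
$\alpha_k\gtrsim1$ for some $k\in[j-1,j+2]$. The identity
$Je_l=e_{l-1}+g_le_l+a_lb_0$ gives
\[
L_{l-1}=(\ii-g_l/\omega)L_l+\alpha_l .
\]
Let $\varepsilon$ be the Euclidean distance in $\mathbb C^8$ from $L$ to the line
$\mathbb C\alpha$, attained at $\mu\alpha$. Then
\[
\bigl|\mu\bigl(\alpha_{l-1}-(\ii-g_l/\omega)\alpha_l\bigr)-\alpha_l\bigr|\le3\varepsilon .
\]
We claim that $\varepsilon\gtrsim1$. We may suppose $\varepsilon\le\alpha_k/6$.
Then the case $l=k$ gives $|\mu|\gtrsim1$, and so
$|\alpha_{l-1}-(\ii+1/\mu)\alpha_l|\lesssim\varepsilon+1/\omega$. Using this for
$k-1\le l\le k+2$, we get
\[
|\alpha_k^2-\alpha_{k-2}\alpha_{k+2}|\lesssim\varepsilon+1/\omega .
\]
By \eqref{hur}, the left side is at least $\alpha_k^2/(n+1)\gtrsim1$. This proves
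the claim.

As $\alpha$ is real, there are real $t_l$ with $\sum t_l^2=1$,
$\sum t_l\alpha_l=0$ and $|\sum t_lL_l|\ge\varepsilon/2$. By Lemma \ref{freq},
$f=\sum t_l\omega^{l-j}e_l/E_j$ has the required properties.

The vector $Jf/\omega=(A_0+G)f/\omega$ is also short. The vectors $Pf$ and
$PJf/\omega$ are orthogonal and have equal norms $\gtrsim1$. So there is a real
linear map $W$ with $PW=P$ which takes vectors of norm $\lesssim1$ to short
vectors.

\emph{Step 2: the pulses.} For each frequency $\tilde\omega$ let
$m(\tilde\omega)$ be an integer nearest to $\tilde\omega/\omega$. The product of
the nonzero numbers $|m(\tilde\omega)-1|$ is at most $e^{n^2}$, so it has at most
$2n^2$ prime divisors. Choose a prime $M$ with $11\le M\le n^C$ which does not
divide it, and put $T=2\pi/(M\omega)$. For every frequency
$\tilde\omega\ne\omega$ and every integer $k$,
\[
|\tilde\omega-(1+kM)\omega|\ge\omega/(2\Gamma).
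\]
For $k\ne0$ this follows from the choice of $M$, and for $k=0$ from Lemma
\ref{freq}. Hence $e^{\ii\omega T}-e^{JT}$ has an inverse of norm $\lesssim1$ on
$\zeta^\perp$.

Let $\mathcal Q$ be the space of continuous functions
$w:\mathbb R\to\zeta^\perp$ with $w(\tau+T)=e^{\ii\omega T}w(\tau)$. By variation
of constants, for $h\in\mathcal Q$ the equation $w'=Jw+h$ has a unique solution
in $\mathcal Q$, and
\begin{equation}\label{green}
\sup\|w\|\lesssim\omega^{-1}\sup\|h\| .
\end{equation}

Consider the ten sinusoids $\ip f{z^0}$ and $z^0_l$, $j-3\le l\le j+5$. Their
zeros occupy at most $20$ classes modulo $T$. Take a smooth $T$-periodic
$\chi\ge0$ with mean $1$, whose support is the middle third of a longest gap
between these classes, and with $|\chi^{(k)}|\le CT^{-k}$ for $0\le k\le4$. Then
\begin{equation}\label{on}
|\ip f{z^0}|\gtrsim1,\qquad |z^0_l|\gtrsim|\zeta_l|\quad(j-3\le l\le j+5)
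\qquad\text{on }\supp\chi .
\end{equation}
Changing the phase of $\zeta$, we may assume that $0\notin\supp\chi$.

\emph{Step 3: a periodic curve of constant norm.} For $\mu\in\mathbb C$,
$|\mu|\le1$, consider the equation
\begin{equation}\label{w}
w'=Jw+\chi\bigl[(W-I)G\xi+\mu e^{\ii\omega\tau}W\bar\zeta\,\bigr],\qquad
\xi=e^{\ii\omega\tau}\zeta+w .
\end{equation}
The bracket is orthogonal to $\zeta$, since $PW=P$. By \eqref{green} and the
contraction principle, there is a unique solution $w\in\mathcal Q$. It is affine
in $\mu$. Differentiating \eqref{w} and using \eqref{green} again, we get
\begin{equation}\label{wk}
\|w^{(k)}\|\lesssim\omega^{k-1}\qquad(0\le k\le4).
\end{equation}
The function $\psi=\ip w{\bar\zeta}$ satisfies
$\psi'=-\ii\omega\psi+\mu\chi e^{\ii\omega\tau}$. So
\[
(e^{2\ii\omega T}-1)\psi(0)=\mu\int_0^T\chi e^{2\ii\omega\tau}d\tau .
\]
As $M\ge11$, the integral has modulus at least $T/2$. Thus $\psi(0)$ is a
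constant multiple of $\mu$, and $|\psi(0)|\ge|\mu|/(4\omega)$. Now
\[
\xi(0)^*F\xi(0)=2\psi(0)+w(0)^*Fw(0)
\]
is a polynomial in $\mu$, and its last term has modulus $\lesssim\omega^{-2}$. By
Rouch\'e's theorem it vanishes for some $|\mu|<1$. Fix this $\mu$ and put
$x=\sqrt2\re\xi$.

We have $\|x\|^2=\|\xi\|^2+\re(\xi^*F\xi)$. So $\|x\|$ equals
$\varrho:=\|\xi(0)\|$ at all multiples of $T$. Between the pulses $x'=Jx$, and
therefore $\|x\|=\varrho$ outside $\supp\chi$. Everywhere
$|(\|x\|^2)'|\lesssim1$, whence $\bigl|\|x\|^2-\varrho^2\bigr|\lesssim1/\omega$.
On $\supp\chi$ we have $|\ip fx|\gtrsim1$ and $|\ip f{x'}|\lesssim\omega$, by
\eqref{on} and \eqref{wk}. Hence the root of $\|x+\kappa f\|=\varrho$ nearest to
zero is a smooth function $\kappa(\tau)$. It vanishes outside $\supp\chi$, and
\[
|\kappa|\lesssim1/\omega,\qquad|\kappa'|\lesssim1 .
\]
The curve $z=x+\kappa f$ has period $MT$ and constant norm. The vector
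\[
d:=z'-(J-\chi G)z
=\sqrt2\,\chi W\re\bigl(G\xi+\mu e^{\ii\omega\tau}\bar\zeta\bigr)
+\kappa'f-\kappa Jf+\kappa\chi Gf
\]
is short and vanishes outside $\supp\chi$.

\emph{Step 4: the perturbation.} Put $\eta=1/\omega+1/\nu$. For
$j-3\le l\le j+4$, row $l$ of \eqref{w} has the form
\begin{equation}\label{row}
w_l'=w_{l+1}+(1-\chi)g_lw_l+h_l,\qquad
|h_l^{(k)}|\lesssim\eta\,\omega^k|\zeta_{l+1}|\quad(0\le k\le4),
\end{equation}
by \eqref{short} and \eqref{wk}. We claim that
\[
|w_l|\lesssim\eta|\zeta_l|\qquad(j-3\le l\le j+5).
\]
By \eqref{dom} and \eqref{wk},
$|w_{j+1}^{(k)}|\lesssim\eta\,\omega^k|\zeta_{j+1}|$ for $k\le4$. Solving
\eqref{row} for $w_{l+1}$ carries this bound up to the index $j+5$, with the loss
of one derivative at each step. For the lower indices, the relation
$(e^{\ii\omega T}-1)w_l(\tau)=\int_\tau^{\tau+T}w_l'$ gives
$\sup|w_l|\le2\omega^{-1}\sup|w_l'|$. Insert \eqref{row} for $l=j,j-1,\dots,j-3$
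and absorb the term $(1-\chi)g_lw_l$. This proves the claim.

Also $|\kappa f_l|\lesssim|\zeta_l|/\nu$. By \eqref{on} we conclude that
$|z_{l+1}|\gtrsim|\zeta_{l+1}|$ on $\supp\chi$ for $|l-j|\le4$. For these $l$ and
$\tau$ put $r_l=d_l/z_{l+1}$, and put $r_l=0$ otherwise. These functions are
continuous, and $|r_l|\lesssim1/\nu$ by \eqref{short}. Lemma \ref{per} completes
the proof.
\end{proof}

\subsection{The upper bound in the general case}

\begin{theorem}\label{upper}
Every exact pair in dimension $n\ge2$ satisfies
\[
\Delta(F,a)\le\exp\Bigl(-\frac\pi2\sqrt n+Cn^{1/4}\Bigr).
\]
Together with Theorem \ref{lower}, this gives
$-C\ln n\le\ln\Delta_n+\frac\pi2\sqrt n\le Cn^{1/4}$.
\end{theorem}

\begin{proof}
Write $\Delta=\Delta(F,a)$. We may assume that $\Delta\ge e^{-2\sqrt n}$. By
Lemma \ref{top}, $\|J\|\le n^C/\Delta\le e^{3\sqrt n}$.

By Lemma \ref{low}, each annulus $\rho\le|s|\le2\rho$ with
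$1\le\rho\le e^{\sqrt n}$ contains at most $C\sqrt n$ roots of $p_\beta$. By
\eqref{c1}, $p_\beta(1)\le6p_\beta(0)$, so the unit disc contains at most five
roots. A root $\lambda$ contributes a factor at most $\min\{2,1+\rho/|\lambda|\}$
to $p_\beta(2\rho)/p_\beta(\rho)$. Therefore
\begin{equation}\label{grow}
\ln\frac{p(2\rho)}{p(\rho)}\le C\sqrt n\,\ln(n\rho)\qquad(1\le\rho\le e^{\sqrt n}/n).
\end{equation}

Put $B=\exp(n^{1/4})$ and $j_0=\lceil Kn^{3/4}\rceil$, where $K$ is a large
absolute constant. We claim that
\begin{equation}\label{claim}
\nu_k\le B^{C_0+1}/\Delta\qquad(j_0\le k<n).
\end{equation}
Suppose not. Choose $j<n$ and a mode $\zeta$ of frequency $\omega\ge0$ which
maximize $E_j|\zeta_{j+1}|B^{\min\{j,j_0\}}$. Put $\nu=E_j|\zeta_{j+1}|$. For
every $l$, the number $N_l^2$ is the sum of $|\tilde\zeta_l|^2$ over an
orthonormal basis of modes. Hence
\[
N_{j+1}\le\sqrt n\,|\zeta_{j+1}|,\qquad
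\nu>B^{C_0+\max\{j_0-j,\,0\}}/\Delta .
\]
On the other hand, $\nu\le E_jN_j(\|J\|+n)$. The first bound in Lemma
\ref{norms}(b) gives $\nu\le e^{3n}$, so $j\ge(K-3)n^{3/4}$. If $j\ge n-4$, the
second bound would give $\nu\le n^C/\Delta$. So $j\le n-5$.

Put $\rho=B(\omega+n)$. Since $\omega\le|\zeta_{l+1}/\zeta_l|\le\omega+n$,
maximality in $j$ gives
\begin{equation}\label{max}
E_l\rho^l\le E_j\rho^j\quad(l\le j),\qquad
E_l\omega^l\le E_j\omega^j\quad(j\le l<n).
\end{equation}
In particular, $\max_lE_l\rho^{l-1}$ is attained at some $l\ge j$. By \eqref{c2},
\[
\|v(2\rho)\|\ge\tfrac12E_l(2\rho)^{l-1}\ge2^{j-2}\|v(\rho)\|/n .
\]
As $\sigma$ is nonincreasing, $p(2\rho)\ge2^{j-2}p(\rho)/n$. By \eqref{grow},
either $\rho>e^{\sqrt n}/n$ or $\ln(n\rho)\ge c(K-3)n^{1/4}$. For large $K$, both
cases give $\omega\ge B^{C_0}$. Now \eqref{max} shows that all the hypotheses of
Lemma \ref{mid} hold. That lemma gives $\Delta\le B^{C_0}/\nu<\Delta$, a
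contradiction. This proves \eqref{claim}.

Finally, pass to the lower right block of $F^{-1}$ of size $m=n-j_0+1$. Lemmas
\ref{block} and \ref{count} give
$m^{-C}e^{\pi\sqrt m/2}\le B^{C_0+1}/\Delta$. Since
$\sqrt m\ge\sqrt n-Cn^{1/4}$, the theorem follows.
\end{proof}

\begin{remark}
The destabilizing perturbations depend on $t$ only. The number $\theta_0$ in
Lemma \ref{per} is arbitrary, so the upper bound also holds for local synthesis
in any neighborhood of the origin. We do not know whether $n^{1/4}$ in Theorem
\ref{upper} can be replaced by $\ln n$.
\end{remark}

\begin{remark}
Consider uncoupled chains of lengths $n_1\ge\dots\ge n_r$, $n_1\ge2$, with an
$r$-dimensional control and superdiagonal perturbations. Let $F$ and the gain
matrix be block diagonal, as in \cite{KR17}. Then Theorems \ref{lower} and
\ref{upper} hold with $n_1$ in place of $n$. Indeed, the quotient in \eqref{z} is
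a weighted mean of the quotients of the blocks, and the subspace of the first
block is invariant.
\end{remark}

\subsection{Example: the control of Korobov and Revina}

\begin{theorem}\label{expo}
For every $K\ge1$ there are $c_K>0$ and $n_K$ such that every exact pair with
$n\ge n_K$ and $|a_1|\le(Kn)^n$ satisfies $\Delta(F,a)\le e^{-c_Kn}$.
\end{theorem}

\begin{proof}
By \eqref{c1}, $p_\beta(n)\le2p(n)\le2e^{n+1}c_0$, and $c_0=|a_1|$. Every root
$\lambda$ of $p_\beta$ satisfies $|n-\lambda|\ge\max\{n,|\lambda|\}$. Hence
\[
\sum_\lambda\Bigl|\ln\frac{|\lambda|}n\Bigr|
\le\ln\frac{p_\beta(n)}{p_\beta(0)}+\ln\frac{p_\beta(n)}{n^n}\le(3+\ln K)\,n .
\]
So at least half of the roots satisfy $|\ln(|\lambda|/n)|\le6+2\ln K$. A
proportion of them depending only on $K$ lies in one annulus
$\rho\le|s|\le2\rho$ with $\rho$ of order $n$. Apply Lemma \ref{low}.
\end{proof}

The control of \cite{KR17} for system \eqref{sys} corresponds, up to a scalar
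factor in $F$, to the exact pair
\[
F^{-1}=\int_0^1(1-t)e^{-A_0t}b_0b_0^*e^{-A_0^*t}dt,\qquad a=-\tfrac12Fb_0 .
\]
Here $F^{-1}$ is the Gram matrix of the functions $(-t)^{n-j}/(n-j)!$ with the
weight $1-t$. Therefore $F=\sum_ky_ky_k^*$, where $y_k$ is the coefficient vector
of the orthonormal polynomial of degree $k<n$. Only $y_{n-1}$ has a nonzero first
entry. It belongs to the Jacobi polynomial $\sqrt{2n}\,P_{n-1}^{(1,0)}(2t-1)$,
which has leading coefficient $\sqrt{2n}\binom{2n-1}{n-1}$ and value
$\pm\sqrt{2n}$ at $t=0$. Thus
\[
|a_1|=\tfrac12|F_{1n}|=\frac{(2n)!}{2\,n!}\le(2n)^n .
\]
By Theorem \ref{expo}, this control has margin at most $e^{-cn}$ for large $n$.
The control of Theorem \ref{lower} has the same form and also has $\Theta$ as its
time of motion, and it tolerates perturbations of size
$n^{-C}e^{-\pi\sqrt n/2}$.

\end{document}
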